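# Teaching Invariance Without an Invariant or Learnable Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor can be protected from unknown shortcuts by distilling a teacher that sees a privileged mediator. Existing theory needs this teacher to be untouched by the shortcuts, and the method needs it to be accurate. We show that neither property is necessary. The invariant predictor is identified exactly whenever the effect $\rho$ of the shortcuts on the mediator, measured in total variation, is below one. Identification fails at $\rho=1$. We then determine minimax rates. For a student described by $d$ bits and a mediator with $K$ values, the optimal squared error is of order $\sqrt{dK}/((1-\rho)n)$, so invariance can be learned long before the teacher can. For smooth teachers with regression rate $n^{-2s/(2s+1)}$ and an unaffected mediator, the optimal error is $d/n+(d/n^2)^{2s/(2s+1)}$. The teacher's sample size is in effect squared. The results allow any number of unknown shortcuts. We also prove that distillation cannot attain these rates, however its teacher is trained.

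## 1 Introduction

A classifier that relies on a spuriously correlated feature, or shortcut, fails when the correlation changes. Most remedies ask for shortcut labels (Makar et al., 2022; Veitch et al., 2021). Zapzalka and Makar ask instead for a *mediator*: a training-time annotation that carries the effect of the label on the input. Their method TIPMI fits a teacher to the mediator and trains a student to copy it. Their Mediator Bottleneck Model (MBM) predicts the mediator and then the label.

As an example, take the diagnosis of a tumor from a slide, with the pathologist's report as mediator. Staining differs between laboratories and acts as a shortcut. Poor staining sometimes changes what the pathologist writes, and there are far more possible reports than patients.

This example exposes two limitations of copying a teacher. **(1)** The teacher must be invariant. Zapzalka and Makar leave open what can be done when shortcuts affect the mediator, and their generalization analysis covers one binary shortcut. **(2)** The teacher must be learnable, although rich mediators are the case for which TIPMI was designed.

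We remove both limitations by giving the mediator a different role: it rules students out. Exposing a student that uses a shortcut takes only two examples with the same mediator and different predictions. Such pairs appear long before a teacher can be fitted, and they still appear when the mediator is contaminated.

Our contributions are as follows. **(1)** We prove a sharp identification threshold for contaminated mediators (Theorem 1). **(2)** For every teacher class, we bound the error by the capacity of the class to fit coin flips (Theorem 2). **(3)** We prove matching upper and lower bounds for categorical, parity and smooth teachers (Theorems 3 and 4). To our knowledge these are the first minimax rates for this problem, even for uncontaminated mediators. **(4)** We show that no teacher makes TIPMI optimal (Proposition 2).

## 2 Related Work

**Privileged information and distillation.** Learning with training-time annotations goes back to Vapnik and Vashist (2009). The distillation bounds of Lopez-Paz et al. (2016), Dao et al. (2021) and Xia and Wainwright (2024) contain a term for the teacher's error. They target the source regression function, which uses the shortcut. Requiring two views to agree is an old idea (Blum and Mitchell, 1998; Balcan and Blum, 2010), and our first estimator is of this kind. The closest method is that of Wang (2019), who trains teacher and student jointly with a squared agreement penalty. Section 4.1 shows that a squared penalty leaves a bias in our setting.

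**Shortcut learning.** Heinze-Deml and Meinshausen (2021) penalize variation across observations known to show the same object. Little and Badawy (2019) resample with front-door weights, which requires an uncontaminated mediator and an estimate of its law given the label. That a function common to two views discards what they share only noisily is due to Gács and Körner (1973) and Witsenhausen (1975). It also underlies the identification results of von Kügelgen et al. (2021). Theorem 1 is a quantitative form of this principle for supervised learning under confounding.

**Estimation without learning.** Collision counting (Goldreich and Ron, 2000) and estimating learnability (Kong and Valiant, 2018) can succeed with square-root sample sizes. Our capacity is a variant of that of Cover (1965). Our second estimator is related to jackknife instruments (Angrist et al., 1999) and undersmoothed cross-fitting (Newey and Robins, 2018). Our lower bounds use Assouad's method, with mixtures that agree on cells holding one observation, as in Robins et al. (2009).

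## 3 Preliminaries

### 3.1 Problem Setting

We observe $n$ independent copies of an input $X$, a mediator $M$ and a label $Y\in\{-1,1\}$. Two variables are never observed: the core content $C$, and a variable $V$ that collects all shortcuts. Spaces are standard Borel, and the events below are assumed measurable. The source distribution is

$$P_s=P(Y)\,P(C\mid Y)\,P_s(V\mid Y)\,P(X\mid C,V)\,P(M\mid C,V).\tag{1}$$

A target $P_t$ replaces $P_s(V\mid Y)$ and keeps the other factors. The unconfounded target $P^\circ$ replaces it with $P_s(V)$. Expectations refer to $P_s$ unless marked.

**Definition 1.** *The leak is $\sup_{c,v,v'}\mathrm{TV}\big(P(M\mid c,v),P(M\mid c,v')\big)$.*

Throughout, $\rho$ is an upper bound on the leak. Let $\eta(C)=\mathbb E[Y\mid C]$. Students $f\in\mathcal F$ and teachers $g\in\mathcal G$ take values in $[-1,1]$, and $|\mathcal F|\le2^d$ for an integer $d\ge1$.

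**Assumption 1.** *There are $f_0\in\mathcal F$ and $g_0\in\mathcal G$ such that, given any $(c,v)$, almost surely $f_0(X)=g_0(M)=\eta(c)$.*

When $\rho>0$, the function $g_0$ is generally not the Bayes teacher $\mathbb E[Y\mid M]$. The setting of Zapzalka and Makar is the case where $C=M$ and $M$ is a function of $X$, so that the leak is zero.

### 3.2 Counterfactual Invariance

The predictor $f_0$ is counterfactually invariant, since intervening on $V$ does not change it. It is also the Bayes predictor under $P^\circ$. Let $(Y',V',X')$ be a conditionally independent copy of $(Y,V,X)$ given $C$. We define the error and the counterfactual variation of $f$ as

$$\mathcal E(f)=\mathbb E(f(X)-\eta(C))^2,\qquad \mathcal I(f)=\mathbb E|f(X)-f(X')|.$$

We also write $R(f)=\mathbb E(Y-f(X))^2$ and $R_0=\mathbb E(Y-\eta(C))^2$. The error $\mathcal E$ controls performance under shift.

**Lemma 1.** *Suppose $|\eta|\le1-2\kappa$ with $\kappa>0$, and $P_t(V\mid y)\le\Lambda\sum_{y'}P_s(V\mid y')$ for both $y$. Then $\mathbb E_t(f(X)-\eta(C))^2\le(\Lambda/\kappa)\,\mathcal E(f)$.*

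The value $\Lambda=1$ covers $P^\circ$ and the complete reversal of all shortcuts, even if they predict the training labels perfectly.

## 4 Enforcing invariance using imperfect mediators

### 4.1 A biased solution: copying the teacher

Let $C$ be constant and $Y$ a fair coin, so that $f_0=0$. Let $V=Y$ with probability $3/4$ and $V=-Y$ otherwise, and let $X=V$. Let $M=V$ with probability $(1+\rho)/2$ and $M=-V$ otherwise. The leak is $\rho$.

With unlimited data and $\rho>0$, TIPMI returns $\mathbb E[\mathbb E[Y\mid M]\mid X]=\rho^2X/2$. MBM returns $\mathbb E[Y\mid\mathbb E[M\mid X]]=X/2$. Both rely entirely on the shortcut.

A squared agreement penalty of weight $\lambda$ does not repair this. The pair $f=aX$, $g=a\rho M$ has objective $1-a+a^2+\lambda a^2(1-\rho^2)$, which beats $f_0$ for small $a>0$.

### 4.2 Teacher Veto

Our first estimator, VETO, has no tuning parameter and does not need to know $\rho$.

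**Teacher (Step 1).** Keep the students whose training predictions some teacher can reproduce:
$$\hat{\mathcal F}=\{f\in\mathcal F:\text{ some }g\in\mathcal G\text{ has }g(M_i)=f(X_i)\text{ for all }i\}.$$

**Student (Step 2).** Return $\hat f\in\arg\min_{f\in\hat{\mathcal F}}\sum_i(Y_i-f(X_i))^2$.

Under Assumption 1, $f_0$ is almost surely kept. A soft version minimizes, jointly over $(f,g)$,

$$\frac1n\sum_i\Big[(Y_i-f(X_i))^2+\lambda|f(X_i)-g(M_i)|\Big].\tag{2}$$

### 4.3 Label Swapping

Our second estimator, SWAP, is for $\rho=0$. It uses a partition of the mediator space, which may be so fine that almost all cells are empty.

**Teacher (Step 1).** Draw $N\sim\mathrm{Poisson}(n/2)$ and keep the first $\min(N,n)$ examples. In each cell containing at least two of them, pair the input of the first with the label of the second. Discard everything else.

**Student (Step 2).** Return the least-squares fit in $\mathcal F$ to these pairs.

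Given the cell, the borrowed label is independent of the shortcuts in the input. The Poisson draw only simplifies the analysis.

## 5 Theory

We first study identification (Section 5.1) and then optimal rates (Section 5.2).

### 5.1 Invariance survives every leak below one

Agreement with any teacher, invariant or not, certifies that the student is invariant.

**Lemma 2.** *Let $G$ be a possibly randomized real function of $M$. For every $f$ and every $t\ge0$,*
$$(1-\rho)\,\mathcal I(f)\le2\,\mathbb E|f(X)-G|,$$
$$(1-\rho)\,P\big(|f(X)-f(X')|>2t\big)\le2\,P\big(|f(X)-G|>t\big).$$

**Theorem 1.** *Let $\rho<1$. All measurable $f,g$ with values in $[-1,1]$ satisfy*

$$\mathcal E(f)\le R(f)-R_0+\frac4{1-\rho}\,\mathbb E|f(X)-g(M)|.\tag{3}$$

*Hence, under Assumption 1 and for $\lambda\ge4/(1-\rho)$, every minimizer of the population version of (2) has $f=f_0$ almost surely. For $\rho=1$, two models can share the law of $(X,M,Y)$ and have different $f_0$.*

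Inequality (3) does not use Assumption 1, so the conclusion is stable under misspecification.

**Proposition 1.** *Let $\rho<1$, let $\mathcal G$ be finite, and drop Assumption 1. Put $\varepsilon=\min_f\mathbb E|f(X)-\eta(C)|+\min_g\mathbb E|g(M)-\eta(C)|$. For $\lambda=8/(1-\rho)$, the minimizer of (2) satisfies*
$$\mathbb E\,\mathcal E(\hat f)\le3\lambda\varepsilon+32\lambda\ln(|\mathcal F||\mathcal G|)/n.$$

Proofs are in Appendix A.

### 5.2 Optimal rates

From now on Assumption 1 holds. The minimax risk is
$$\mathfrak M(\mathcal G)=\sup_{|\mathcal F|\le2^d}\ \inf_{\hat f}\ \sup_P\ \mathbb E\,\mathcal E(\hat f).$$
The outer supremum also ranges over input spaces. The estimator knows $\mathcal F$, $\mathcal G$ and $\rho$, and may output any function. The inner supremum is over models (1) that satisfy Assumption 1 and have leak at most $\rho$.

#### 5.2.1 Arbitrary teacher classes

**Definition 2.** *A coin-flip source is a law of $(M,Z,Z')$ with $Z\ne Z'$. A draw from it labels $M$ with $Z$ or $Z'$ according to a fair coin. The capacity $\mathrm{cap}_d(\mathcal G)$ is the least $k\ge d$ such that, for every source, the probability that some $g\in\mathcal G$ exactly fits $k$ independent draws is at most $2^{-d}$.*

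**Theorem 2.** *For every teacher class and every $\rho<1$, VETO satisfies*
$$\mathbb E\,\mathcal E(\hat f)\le\frac{125\,\mathrm{cap}_d(\mathcal G)}{(1-\rho)\,n}.$$
*Moreover $\mathrm{cap}_d(\mathcal G)\le6(\mathrm{Pdim}(\mathcal G)+d)$, where $\mathrm{Pdim}$ is the pseudo-dimension. If the mediator takes $K$ values, then $\mathrm{cap}_d(\mathcal G)\le15\sqrt{dK}+6d$.*

The next theorem shows that both bounds are sharp, including the dependence on $\rho$.

**Theorem 3.** *Let $K\ge8d$, $n\ge1$ and $0\le\rho<1$. The following hold with universal constants.*

*(i) For the class of all teachers on $K$ mediator values,*
$$\mathfrak M\asymp\min\Big\{1,\frac{\sqrt{dK}}{(1-\rho)n}\Big\}.$$

*(ii) There is a class of parity teachers with pseudo-dimension $K$ for which*
$$\mathfrak M\asymp\min\Big\{1,\frac K{(1-\rho)n}\Big\}.$$

Both classes have pseudo-dimension $K$, so the dimension of the teacher does not determine the cost of invariance. In (i), the error can vanish while almost every mediator value remains unseen.

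#### 5.2.2 Smooth teachers

Encode the mediator as a binary string, that is, a point of $[0,1)$. A *cell of depth $j$* is a dyadic interval of length $2^{-j}$. Fix $s\in(0,1)$ and $L\ge2$. Let $\mathcal G_s$ contain the teachers that vary by at most $\omega_j=L2^{-js}$ on every cell of depth $j$, for every $j$. For this class we restrict to models in which $M$ has an unknown density between $1/L$ and $L$.

By bisecting coordinates in turn, $\mathcal G_s$ covers the $\beta$-Hölder teachers on $[0,1]^D$ with $\beta\le1$ and $s=\beta/D$. Their classical regression rate is $n^{-2s/(2s+1)}$.

**Theorem 4.** *Let $1\le d\le n$. The following hold with constants depending only on $s$, $L$ and $\rho$.*

*(i) If $\rho=0$, then*
$$\mathfrak M(\mathcal G_s)\asymp\frac dn+\Big(\frac d{n^2}\Big)^{2s/(2s+1)},$$
*and SWAP attains this rate.*

*(ii) If $0<\rho<1$ and $d\le n^{2/3}$, then*
$$\mathfrak M(\mathcal G_s)\asymp\frac dn+\Big(\frac d{n^2}\Big)^{s},$$
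*and VETO attains this rate. The upper bound holds for all $d\le n$.*

The second term in (i) is the teacher's regression rate at sample size $n^2/d$. When $s\ge1/2$, both rates equal $d/n$, and unknown shortcuts cost only a constant factor. When $s<1/2$ and $d$ is fixed, any fixed positive leak changes the exponent.

Upper bounds are proved in Appendix B and lower bounds in Appendix C. The upper bounds place no restriction on the number of shortcuts. The lower bounds use at most one binary shortcut. For $\rho=0$ they hold in the setting of Zapzalka and Makar.

## 6 Comparison with TIPMI

TIPMI minimizes $\sum_i(f(X_i)-\hat y_i)^2$ over $\mathcal F$. With any cross-fitting scheme, $\hat y_i$ is computed from $M_i$ and $(M_j,Y_j)_{j\ne i}$.

**Proposition 2.** *Let $\rho=0$ and $d=1$. For every rule that produces such labels $\hat y_i\in[-1,1]$, the worst-case expected error of TIPMI is $\gtrsim1$ for the class of all teachers on $K\ge4n$ values. It is $\gtrsim n^{-2s}$ for $\mathcal G_s$ with $s\le1/2$.*

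The proof is in Appendix D. Table 1 collects the comparisons.

**Table 1:** Worst-case error for $d=1$.

| Setting | TIPMI | Minimax rate |
|---|---|---|
| $K$ values, $4n\le K\le n^2$, $\rho=0$ | $\gtrsim1$, any teacher | $\sqrt K/n$ |
| $\mathcal G_s$, $s<1/2$, $\rho=0$ | $\gtrsim n^{-2s}$, any teacher | $n^{-4s/(2s+1)}$ |
| Fixed $K\ge8$, $0<\rho<1$, large $n$ | $\ge\rho^4/4$, population version | $1/((1-\rho)n)$ |

## 7 Conclusion

A mediator can teach invariance even when shortcuts affect it and no accurate teacher can be trained on it. Contamination below total variation one makes learning slower but leaves the invariant predictor identified. For categorical and smooth teachers, the optimal rates are governed by the number of pairs of examples with matching mediators.

**Limitations and Future Work.** The leak must be noisy: a mediator that changes deterministically with a shortcut has $\rho=1$. Our results are statistical and concern finite student classes. We give neither efficient algorithms nor experiments. We do not claim that capacity is tight for every teacher class. The lower bounds of Theorem 4 concern $\mathcal G_s$, which is larger than a Euclidean Hölder class. The case $d>n^{2/3}$ in part (ii) is open.

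## A Section 3.2 and 5.1 Proofs

We use $e^x\le1+x+x^2$ for $|x|\le1$, and two standard facts.

**(F1)** If $N$ random variables each satisfy $\mathbb Ee^{Z}\le1$, their maximum has expectation at most $\ln N$. This follows from Jensen's inequality.

**(F2)** Suppose $P(f\in\hat{\mathcal F})\le\Gamma e^{-a_f}$ for each $f$, with $\Gamma\ge1$ and $a_f\ge0$. Then $\mathbb E\max_{f\in\hat{\mathcal F}}a_f\le\ln(2^d\Gamma)+1$. This follows by integrating the union bound.

Write $h=f(X)-\eta(C)$ and $\Delta_f=(Y-f(X))^2-(Y-\eta(C))^2$. Then $|\Delta_f|\le4$ and $|\Delta_f|\le4|h|$.

**Proof of Lemma 1.** Let $\nu=\sum_yP_s(V\mid y)$. Since $P(y\mid c)\ge\kappa$, we have $P_s(V\mid c)\ge\kappa\nu$. Also $P_t(V\mid c)\le\Lambda\nu$. The laws of $C$ and of $X$ given $(C,V)$ do not change. So the density ratio on $(C,V,X)$ is at most $\Lambda/\kappa$. ∎

**Proof of Lemma 2.** Given $(C,V,V')$, draw $(M,M')$ from a maximal coupling of $P(M\mid C,V)$ and $P(M\mid C,V')$, independently of $(X,X')$. Compute $G$ from $M$ and $G'$ from $M'$ with the same randomness. By (1), $(X,G)$ and $(X',G')$ both have the law in the statement.

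The event $M=M'$ has conditional probability at least $1-\rho$ given $(X,X')$. On this event $G=G'$, so
$$|f(X)-f(X')|\le|f(X)-G|+|f(X')-G'|.$$
Taking expectations gives the first claim. A union bound gives the second. ∎

**Proof of Theorem 1.** We have $\mathbb E\Delta_f=\mathcal E(f)-2\mathbb E[(Y-\eta(C))h]$, and
$$\mathbb E[(Y-\eta(C))h]=\mathbb E\,\mathrm{Cov}(Y,f(X)\mid C)=\tfrac12\mathbb E[(Y-Y')(f(X)-f(X'))]\le\mathcal I(f).$$
Therefore

$$R(f)-R_0=\mathbb E\Delta_f\ge\mathcal E(f)-2\mathcal I(f).\tag{4}$$

Lemma 2 now gives (3). The population objective equals $R_0$ at $(f_0,g_0)$. By (3), it is at least $R_0+\mathcal E(f)$ at any $(f,g)$.

For $\rho=1$, the example of Section 4.1 has $X=M$ and $f_0=0$. The same observed law arises from $C=X=M$ with no shortcut, and then $f_0=X/2$. ∎

**Proof of Proposition 1.** Minimizing (2) is the same as minimizing the sample mean $P_n\ell$ of $\ell=\Delta_f+\lambda|f(X)-g(M)|$. Write $P\ell$ for the population mean.

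By (3), $P\ell\ge\mathcal E(f)+\frac\lambda2\mathbb E|f-g|$. Also $|\ell|\le3\lambda$, and
$$P\ell^2\le32\,\mathcal E(f)+4\lambda^2\mathbb E|f-g|\le8\lambda P\ell.$$
With $u=1/(16\lambda)$, it follows that $\mathbb Ee^{-u\ell}\le e^{-uP\ell/2}$. Applying (F1) to $un(P\ell/2-P_n\ell)$ shows that the minimizer $\hat\ell$ satisfies
$$\mathbb EP\hat\ell\le2\,\mathbb EP_n\hat\ell+32\lambda\ln(|\mathcal F||\mathcal G|)/n.$$
Finally, $\mathbb EP_n\hat\ell\le\min P\ell\le(4+\lambda)\varepsilon\le\frac32\lambda\varepsilon$. ∎

## B Section 5.2 Proofs: Upper Bounds

**Lemma B.1.** *VETO satisfies $\mathbb E\,\mathcal E(\hat f)\le4\,\mathbb E\,\mathcal I(\hat f)+45d/n$.*

*Proof.* Let $u=1/32$. By (4),
$$\mathbb Ee^{-u\Delta_f}\le1-u\,\mathbb E\Delta_f+16u^2\mathcal E(f)\le e^{-u(\mathcal E(f)/2-2\mathcal I(f))}.$$
Apply (F1) to $un\big(\mathcal E(f)/2-2\mathcal I(f)-P_n\Delta_f\big)$. Since $f_0\in\hat{\mathcal F}$, we have $P_n\Delta_{\hat f}\le0$. The claim follows because $64\ln2\le45$. ∎

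We also use a Poisson comparison. If $p(k)\ge0$ is nonincreasing and $N\sim\mathrm{Poisson}(k/2)$, Markov's inequality gives

$$p(k)\le2\,\mathbb Ep(N).\tag{5}$$

### B.1 Proof of Theorem 2

Let $k=\mathrm{cap}_d(\mathcal G)$ and fix $f$. Let $Z,Z'$ be conditionally independent copies of $f(X)$ given $M$, and put $\delta_f=P(Z\ne Z')$. Lemma 2 with $G=Z'$ and $t=0$ gives
$$\mathcal I(f)\le2P(f(X)\ne f(X'))\le4\delta_f/(1-\rho).$$

We may generate each pair $(M_i,f(X_i))$ by drawing $(M_i,Z_i,Z_i')$ and choosing one of the two values with a fair coin. The number $N$ of indices with $Z_i\ne Z_i'$ is $\mathrm{Binomial}(n,\delta_f)$. Given this set of indices, the corresponding pairs are independent draws from a coin-flip source.

Split them into groups of size $k$. For $f$ to survive, every group must be fitted by some teacher. Hence
$$P(f\in\hat{\mathcal F})\le\mathbb E\,2^{-d\lfloor N/k\rfloor}\le2^d\exp\big(-n\delta_f(1-2^{-d/k})\big)\le2^d\exp\Big(-\frac{nd\,\delta_f}{2k}\Big).$$
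The last step uses $d\le k$. By (F2), $\mathbb E\delta_{\hat f}\le\frac{2k}{nd}(d\ln4+1)\le5k/n$. Lemma B.1 gives the error bound.

*Pseudo-dimension.* Fix $k$ triples from a source. Distinct fitted labelings give distinct sign patterns of $g(M_i)-(Z_i+Z_i')/2$. By Sauer's lemma there are at most $\sum_{i\le\mathrm{Pdim}}\binom ki$ such patterns. For $k=6(\mathrm{Pdim}+d)$, Hoeffding's inequality bounds the fitting probability by $e^{-k/8}\le2^{-d}$.

*$K$ values.* Let $p(k)$ be the probability of fitting $k$ draws. Each repeated mediator value must repeat its first label, which has conditional probability at most $1/2$.

With $\mathrm{Poisson}(k/2)$ draws, the counts $N_m$ of the values are independent Poisson variables. Their means $x_m$ sum to $k/2$, and
$$\mathbb E\,2^{-(N_m-1)_+}=e^{-x_m/2}(2-e^{-x_m/2})=1-(1-e^{-x_m/2})^2.$$
This is log-concave in $x_m$, so the product over $m$ is largest when all $x_m$ are equal. For $k\le4K$, (5) gives
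$$p(k)\le2\exp\big(-K(1-e^{-k/(4K)})^2\big)\le2e^{-k^2/(64K)}.$$
Thus $k=\lceil10\sqrt{dK}\rceil$ gives $p(k)\le2^{-d}$, provided $k\le4K$. Otherwise $K<2.5\sqrt{dK}$, and the pseudo-dimension bound proves the claim. ∎

Since $\mathcal E\le4$, this also proves the upper bounds in Theorem 3.

### B.2 Proof of the upper bounds in Theorem 4

Take a sample of size $\mathrm{Poisson}(n/2)$ and a depth $j$ with $2^j\ge n$. The cells of this depth receive independent samples. A cell $A$ of mass $p_A$ has expected count $x=np_A/2\le L/2$. It holds at least two examples with a probability $q_A$ between $e^{-x}x^2/2$ and $x^2/2$. Hence

$$q_A\asymp n^22^{-j}p_A.\tag{6}$$

Given that it does, its first two examples are independent draws from $P_s(\cdot\mid M\in A)$.

**Part (i).** Let $k_*=(n^2/d)^{1/(2s+1)}$. Run SWAP on the cells of depth $J$, where $2^J$ is the least power of two that is at least $\max(n,k_*)$. Since $P(N>n)\le2/n$, ignoring the truncation at $n$ changes the expected error by at most $8/n$.

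Because $\rho=0$, $M$ is independent of $Y$ given $C$, so $\mathbb E[Y\mid M]=g_0(M)$. In cell $A$, the borrowed label $\tilde Y$ is independent of $X$. Its mean is within $\omega_J$ of $g_0(M)=f_0(X)$.

Let $\tilde\Delta_f=h^2-2h(\tilde Y-f_0(X))$ be the excess loss on the pair, and let $e_A(f)=\mathbb E[h^2\mid M\in A]$. Then
$$\mathbb E\tilde\Delta_f\ge e_A-2\omega_J\sqrt{e_A}\ge\tfrac34e_A-4\omega_J^2,\qquad\mathbb E\tilde\Delta_f^2\le16e_A.$$
With $u=1/32$, independence across cells gives
$$\mathbb E\exp\Big(-u\sum_{\text{pairs}}\tilde\Delta_f\Big)\le\exp\Big(-u\sum_Aq_A\big(e_A(f)/4-4\omega_J^2\big)\Big).$$
The sum over pairs is nonpositive at $\hat f$. So (F1) yields
$$\mathbb E\sum_Aq_Ae_A(\hat f)\le16\omega_J^2\sum_Aq_A+128d.$$
By (6),
$$\mathbb E\,\mathcal E(\hat f)\lesssim\omega_J^2+d2^J/n^2\lesssim d/n+k_*^{-2s}.$$

**Part (ii).** Let $G_j$ be the value of $f$ on a fresh example from the depth-$j$ cell of $M$. Put $\delta_j(f)=P(|f(X)-G_j|>\omega_j)$.

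A student is vetoed if its predictions on the first two examples of some cell differ by more than $\omega_j$. For $2^j\ge n$, (5) and (6) therefore give a constant $c_1>0$ with
$$P(f\in\hat{\mathcal F})\le2\exp\big(-c_1n^22^{-j}\delta_j(f)\big).$$
By (F2), $\mathbb E\delta_j(\hat f)\lesssim d2^j/n^2$.

Choose $j_0\le J$ with $2^{j_0}\in[n,2n)$ and $2^J\in[n^2/d,2n^2/d)$. Every $z\in[0,2]$ satisfies
$$z\le2\omega_J+\sum_{j=j_0+1}^J2\omega_{j-1}\mathbf 1\{z>2\omega_j\}+2\cdot\mathbf 1\{z>2\omega_{j_0}\}.$$
Apply this to $z=|f(X)-f(X')|$, and use Lemma 2 with $G=G_j$ and $t=\omega_j$. Since $s<1$,
$$\mathbb E\,\mathcal I(\hat f)\lesssim2^{-Js}+\frac d{(1-\rho)n^2}\big(2^{J(1-s)}+n\big)\lesssim\frac{(d/n^2)^s+d/n}{1-\rho}.$$
Lemma B.1 completes the proof. ∎

## C Section 5.2 Proofs: Lower Bounds

### C.1 A common construction

We build a feature that may be genuine or spurious, in such a way that one example cannot tell which.

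Fix a mediator law with $d'\le d$ disjoint blocks, each of mass $p$. The core $C$ always records the block index $b$. The shortcut $V$ is $Y$ flipped independently with probability $1/4$.

The input is $X=(b,S)$ for a feature $S$. When $\rho=0$, we instead take $C=M$ and $X=(M,S)$. The students are $f_\theta(X)=\theta_b\varphi(S)$ for $\theta\in\{0,1\}^{d'}$, where $|\varphi|\le r$. Outside the blocks, $C=M$, the feature is constant, $Y$ is a fair coin and all students vanish.

- In a *genuine* block ($\theta_b=1$), a random function $\sigma$ is drawn once. Then $C=M$, $S=\sigma(M)$ and $\mathbb E[Y\mid C]=\varphi(S)$.
- In a *spurious* block ($\theta_b=0$), $Y$ is a fair coin given $C$. The pair $(M,S)$ is generated from $(C,V)$ as specified below, with the same marginal law of $M$.

Assumption 1 holds with $f_0=f_\theta$ and $g_0=\theta_b\,\varphi\circ\sigma$, provided this teacher belongs to $\mathcal G$.

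Consider the training triples $(M,S,Y)$ that fall in a given block, together with one test triple drawn from that block. Let $Q_1$ and $Q_0$ be their laws when the block is genuine and spurious, averaged over $\sigma$.

**Lemma C.1.** *Suppose $\mathbb E\varphi(S)^2\ge r^2/2$ in a genuine block, and $\mathrm{TV}(Q_0,Q_1)\le1/4$ for each block. Then $\mathfrak M\ge d'pr^2/16$.*

*Proof.* Draw $\theta$ uniformly, and draw the blocks' functions independently. Given the number of examples in block $b$, the data elsewhere are independent of everything in that block. Any prediction $a$ satisfies $a^2+(a-\varphi)^2\ge\varphi^2/2$. So the block contributes at least
$$\frac p4\int\varphi(S_{\rm test})^2\min(dQ_0,dQ_1)\ge\frac p4\Big(\frac{r^2}2-\frac{r^2}4\Big)$$
to the average error. Summing over blocks proves the claim. ∎

### C.2 Proof of the lower bounds in Theorem 3

Take $\varphi(S)=S/2$ and $r=1/2$. Each block contains two *revealing* values, $+$ and $-$, each of conditional mass $\rho/2$. The remaining mass $1-\rho$ is uniform on a set of *silent* values. One further value lies outside the blocks.

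In a genuine block, $\sigma(\pm)=\pm1$. In a spurious block, $S=V$, and $C=b$ if $\rho>0$. The mediator is the revealing value $V$ with probability $\rho$, and is otherwise a uniform silent value. The leak is $\rho$.

In both cases $\mathbb E[Y\mid M,S]=S/2$. Let $a=np(1-\rho)$ be the expected number of silent training examples in a block.

**Part (i).** Use $d$ blocks with $t=\lfloor K/(2d)\rfloor\ge4$ silent values each. This needs $d(t+2)+1\le K$ values. Let $\sigma$ assign independent fair signs to the silent values.

Given the mediators, $Q_0$ and $Q_1$ agree unless a silent value repeats. This has probability at most $a^2/(2t)+a/t$, which is below $1/4$ when $a\le\sqrt t/4$. So we may take
$$p=\min\Big\{\frac1d,\frac{\sqrt t}{4(1-\rho)n}\Big\}.$$
Lemma C.1 and $d\sqrt t\ge\sqrt{dK}/2$ give the bound.

**Part (ii).** Use one block with silent values $\mathbb F_2^K$. Let $\sigma(m)=(-1)^{\langle w,m\rangle}$ for a uniform $w$. Let $\mathcal G$ consist of the resulting $2^K$ teachers and the zero function. Its pseudo-dimension is $K$.

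Given the mediators, the two laws agree if the $N$ silent mediators are linearly independent. This fails with probability at most $\mathbb E2^{N-K}\le2e^a2^{-K}$, which is below $1/4$ when $a\le K/4$. Apply Lemma C.1 with $p=\min\{1,K/(4(1-\rho)n)\}$. ∎

### C.3 Proof of the lower bounds in Theorem 4

Rounding down, we may assume that $d$ is a power of two.

**The term $d/n$.** Let $X=(W,U)$, with $U$ uniform on $[0,1/2)$ and independent of a symbol $W$. The symbol takes each of $d$ rare values with probability $1/(2n)$. Two common values share the remaining mass equally.

Assign unknown bits $\theta_W$ to the rare values, and the bits $0$ and $1$ to the common ones. Put $C=M=U+\theta_W/2$, $g_0(m)=\frac12\mathbf 1\{m\ge1/2\}$ and $f_\theta(X)=\theta_W/2$. The density of $M$ lies in $[1/2,3/2]$.

Each rare value is unseen with probability at least $1/2$. Under a uniform prior on $\theta$, the squared error on an unseen value is at least $1/16$. Thus $\mathfrak M\ge d/(64n)$ for every $\rho$.

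**A change of variables.** For the remaining terms, $M$ is uniform and the blocks are the $d$ cells of length $1/d$. The feature $S$ is an angle modulo $2\pi$, and $\varphi(S)=r\cos S$ with $r\le1/4$.

For $|a|\le1/2$, let $T_a$ be the inverse of $F_a(z)=z+a\sin z$. It is well defined on the circle and moves each point by at most $|a|$. If $U$ is a uniform angle, then $T_a(U)$ has density $(1+a\cos z)/(2\pi)$.

Now let $Y$ be fair and let $U$ be independent of $(Y,V)$. Since $\mathbb E[V\mid Y]=Y/2$,

$$S=T_{2rV}(U)\ \text{ is uniform, and }\ \mathbb E[Y\mid S]=r\cos S.\tag{7}$$

In both constructions below, $S$ is uniform after averaging over $\sigma$, so $\mathbb E\varphi(S)^2=r^2/2$.

**Part (ii).** Let $k$ be the least power of two with $k\ge8n^2/d$. Set
$$r=\frac{\sqrt{\rho k^{-s}}}{4\pi},\qquad w=\frac{2r}\rho,\qquad\alpha(m)=2\pi dm.$$
The map $\alpha$ identifies each block with the circle. In a genuine block, let $\sigma(m)=\alpha(m)+w\xi_{A(m)}$. Here $A(m)$ is the cell of length $1/k$ containing $m$, and the $\xi_A$ are independent and uniform on $[-1,1]$.

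We check that $g_0\in\mathcal G_s$. Since $d^3\le n^2$, we have $k\ge d^2$ and $r\le d^{-s}/(4\pi)$. On a cell of depth $j$ that is larger than a block, $g_0$ varies by at most $2r\le2^{-js}$. On a cell of depth $j$ inside a block, the term $\alpha$ contributes at most
$$2\pi rd2^{-j}\le\tfrac12d^{-s}(d2^{-j})^s=\tfrac122^{-js}.$$
The term $\xi$ contributes only if $2^j<k$, and then at most $2rw\le\frac12k^{-s}\le\frac122^{-js}$.

In a spurious block, let $C=(b,U)$ and $S=T_{2rV}(U)$. Let $M$ be the point of the block with $\alpha(M)=S-w\xi$, where $\xi$ is fresh and uniform on $[-1,1]$. Changing $V$ moves $S$ by at most $4r$. So the leak is at most $4r/(2w)=\rho$.

By (7), both kinds of block give one example the same law: $M$ is uniform, $S=\alpha(M)+w\xi$ with $\xi$ independent of $M$, and $\mathbb E[Y\mid M,S]=r\cos S$. Given the mediators, $Q_0$ and $Q_1$ therefore agree unless two examples share a cell of length $1/k$. This has probability at most $n^2/(2dk)+n/k\le1/4$.

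Lemma C.1 gives $\mathfrak M\ge r^2/16\gtrsim\rho\,(d/n^2)^s$.

**Part (i).** If $k_*\le n$, then $k_*^{-2s}=dk_*/n^2\le d/n$ and we are done. So assume $k_*>n$, which forces $s<1/2$. Many examples will now share a cell, and we must show that each such coincidence reveals little.

**Lemma C.2.** *Write $H(P,Q)=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance. Let $\zeta$ have density $\cos^2(\pi z/2)$ on $[-1,1]$, and let $Z=u+\tau\zeta$ with $0<\tau\le1$. For $|a|\le1/2$, the laws of $Z$ and $T_a(Z)$ are within Hellinger distance $4|a|/\tau$.*

*Proof.* The square root $\psi$ of the density of $Z$ is Lipschitz, with $\|\psi'\|_2=\pi/(2\tau)$. The square root of the density of $T_a(Z)$ is $(\psi\circ F_a)\sqrt{F_a'}$.

For $x\in[0,1]$ we have $F_{xa}'\ge1/2$. So composing with $F_{xa}$ increases $L^2$ norms by a factor of at most $\sqrt2$. Hence
$$\|(\psi\circ F_a)(\sqrt{F_a'}-1)\|_2\le\sqrt2|a|,$$
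$$\|\psi\circ F_a-\psi\|_2\le|a|\int_0^1\|\psi'\circ F_{xa}\|_2\,dx\le\frac{\sqrt2\,\pi|a|}{2\tau}.$$
The sum of these bounds is at most $4|a|/\tau$. ∎

Let $k=2^J$ be the least power of two with $k\ge k_*$. Then $k>d$, so each block is a union of cells of depth $J$. Let $r=\gamma k^{-s}$ with $0<\gamma\le(2^s-1)/2$. Write $A_j(m)$ for the depth-$j$ cell containing $m$, and define
$$\sigma(m)=\zeta_{A_J(m)}+\sum_{t\ge1}2^{-ts}\zeta_{A_{J+t}(m)}.$$
The coefficients are independent. Those of depth $J$ are uniform angles, and the deeper ones have the density of Lemma C.2.

On a cell of depth $J+t$ with $t\ge0$, $g_0$ varies by at most $2r2^{-ts}/(2^s-1)\le2^{-(J+t)s}$. On larger cells it varies by at most $2r\le k^{-s}$. Thus $g_0\in\mathcal G_s$.

In a spurious block, draw $\sigma$ in the same way and set $C=M$ and $S=T_{2rV}(\sigma(M))$. The leak is zero.

Condition on the mediators, which have the same law under $Q_0$ and $Q_1$. The cells of depth $J$ are then independent. A cell with one example has the same law in both cases, by (7).

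Call example $i$ *crowded* if it shares its depth-$J$ cell. Let $t_i\ge1$ be the first $t$ for which it is alone in its cell of depth $J+t$. The coefficient of that cell affects no other example. Condition also on all other coefficients in the crowded cells. The crowded examples become independent, with $\sigma(M_i)=u_i+2^{-t_is}\zeta_i$.

Compare both laws of example $i$ with the law in which $S=\sigma(M_i)$ and $Y$ is an independent fair coin. The genuine law is within Hellinger distance $r$ of it. By Lemma C.2, applied given $(Y,V)$, the spurious law is within $8r2^{t_is}$. Since $H^2$ is jointly convex and subadditive over products,
$$H^2(Q_0,Q_1)\le81r^2\,\mathbb E\sum_{i\text{ crowded}}4^{t_is}.$$

If $t_i=t$, then example $i$ shares a cell of depth $J+t-1$ with another example. Including the test example, the expected number of ordered pairs that share a depth-$j$ cell of the block is at most $(n^2/d+2n)2^{-j}\le3n^22^{-j}/d$. Therefore
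$$H^2(Q_0,Q_1)\le243\,\frac{r^2n^2}{dk}\sum_{t\ge1}4^{ts}2^{1-t}\le486\,\gamma^2\sum_{t\ge1}2^{-(1-2s)t}.$$
The series converges because $s<1/2$. For $\gamma$ small enough, depending only on $s$, we get $\mathrm{TV}\le H\le1/4$. Lemma C.1 gives
$$\mathfrak M\ge r^2/16\gtrsim(d/n^2)^{2s/(2s+1)}.\qquad∎$$

## D Section 6 Proof

**Proof of Proposition 2.** Let $M$ be uniform over $k\ge4n$ cells. In the categorical case the cells are the $K$ values and $r=1/2$. In the smooth case $k\in[4n,8n)$ is a power of two and $r=k^{-s}/2$. In both cases $r^2\ge1/(32n)$.

Give the cells independent fair signs $\xi_A$. Put $C=M$, $g_0(M)=r\xi_{A(M)}$ and $X=(M,\xi_{A(M)})$. The two students are $0$ and $f_0(m,\xi)=r\xi$. TIPMI selects $0$, and incurs error $r^2$, whenever
$$W:=\frac1n\sum_i\hat y_i\,\xi_{A(M_i)}<\frac r2.$$

Given $N$ labels from a cell, the posterior mean of its sign is at most $\tanh(N\operatorname{artanh}r)\le Nr$ in absolute value. Since $\hat y_i$ does not use $Y_i$, it follows that $\mathbb EW\le rn/k\le r/4$.

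Let $N_A$ be the number of examples in cell $A$. Given all mediators and labels, and any randomness of the teacher, the signs are independent. Hence
$$\mathbb EW^2\le\frac1{n^2}\mathbb E\sum_AN_A^2+r^2\,\mathbb E\Big(\frac1n\sum_AN_A^2\Big)^2\le\frac2n+2r^2\le66r^2.$$
The middle step uses $\sum_AN_A^2=\sum_iN_{A(M_i)}$ and $\mathbb EN_{A(M_i)}^2\le2$.

By Cauchy–Schwarz,
$$r/4\le\mathbb E(r/2-W)\le9r\,P(W<r/2)^{1/2}.$$
So for some choice of signs, the expected error is at least $r^2/36^2$. ∎
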